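# A NON-DENSITY THEOREM FOR MULTI-COMPOSED CONVEX FUNCTIONS WITH SEPARABLE LAYERS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-composed convex functions of $n$ variables whose innermost layer is affine and whose other layers are sums of arbitrarily many convex nondecreasing mappings, each acting on one ordered block of at most $k$ variables. For arbitrary closed ordering cones, we prove that a bounded number of such layers can approximate every convex function if and only if $k\ge n$. When $2\le k<n$ and either $n\ge 2k+1$ or the orders are coordinatewise, the number of layers needed for accuracy $\varepsilon$ on Lipschitz convex functions is of exact order $\log(1/\varepsilon)$. An application to minimax location problems is given.

2020 *Mathematics Subject Classification.* 26B25, 26B40, 41A63, 90C25.
*Key words and phrases.* Multi-composed convex functions, superpositions, ordering cones, depth of approximation.

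## 1. Introduction

Multi-composed optimization deals with objective functions $g\circ h_1\circ\dots\circ h_p$ whose convexity is guaranteed layer by layer, the mappings being convex and, except for the innermost one, nondecreasing with respect to given cones. Wanka and Wilfer [15] developed a duality theory for such functions, and Laghdir, Dali and Moustaid [8] described their subdifferentials without qualification conditions. These results express everything through the layers, so they are useful when the layers are simpler than the function itself. The basic case is that of a separable layer, a sum of mappings of a few variables each, since its conjugates and subdifferentials split into small pieces. Disciplined convex programming [5] and input convex neural networks [1] rest on the same composition rule. It is therefore natural to ask whether a fixed number of such layers can describe all convex functions, at least approximately.

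This is a convex form of Hilbert's thirteenth problem. Without convexity and monotonicity, two nonlinear layers built from functions of one variable suffice, by Kolmogorov's theorem [7]. Counting arguments in the manner of Vitushkin [14] do not settle the convex question, because neither the number of summands nor their Lipschitz constants are bounded along an approximating sequence. The closest results known to us concern one fixed nonlinear operation, the maximum. Valerdi [13] showed that the exact construction of cyclic polytopes by Minkowski sums and convex hulls of pairs needs unbounded depth. Bakaev et al. [2] proved depth bounds for exact representation by input convex ReLU networks. Bakaev, Brunck and Yehudayoff [3] showed that approximating an $n$-simplex in Valerdi's model needs depth $\lceil\log_2(n+1)\rceil$.

This paper has two main results. In both, the innermost layer is affine, and the other layers are separable over blocks of dimension at most $k$. The mappings on the blocks are arbitrary convex nondecreasing mappings, and the number of blocks is unlimited.

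First, for $k<n$, arbitrary closed cones and any fixed depth, these functions are nowhere dense among the convex functions of $n$ variables (Theorem 4.5). A generic convex function cannot be approximated at bounded depth on any ball. The condition $k<n$ is sharp.

Second, let $2\le k<n$, and assume that $n\ge2k+1$ or that the orders are coordinatewise. Then an explicit maximum of $N$ affine functions needs depth $\log_kN-O(1)$, even when an error polynomially small in $N$ is allowed (Theorem 5.4). Taking maxima $k$ at a time is thus optimal up to an additive constant. For arbitrary cones with $k<n\le 2k$ our result is only qualitative.

Section 2 contains the definitions and two preliminary lemmas. Section 3 treats sums, and Section 4 treats compositions and proves the non-density theorem. The depth estimate is proved in Section 5, and Section 6 gives two applications.

## 2. Notations, definitions and preliminaries

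All ordered spaces are finite-dimensional, and all ordering cones are closed and convex. For such a cone $K\subseteq E$ we write $y\leqq_K y'$ if $y'-y\in K$, and $K^*\subseteq E^*$ is the dual cone. A mapping $\Phi$ from a convex set into $E$ is *$K$-convex* if
$$\Phi(\theta y+(1-\theta)y')\leqq_K\theta\Phi(y)+(1-\theta)\Phi(y')\qquad(0\le\theta\le1).$$
It is *$(K',K)$-nondecreasing* if $y\leqq_{K'}y'$ implies $\Phi(y)\leqq_K\Phi(y')$ for $y,y'$ in its domain.

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, $B(z,r)$ is an open Euclidean ball, and $\mathbb B=B(0,1)$. Let $\Gamma(\Omega)$ be the set of finite convex functions on $\Omega$ with the topology of locally uniform convergence, and put $\Gamma=\Gamma(\mathbb B)$. This space is separable and completely metrizable, and the maxima of finitely many affine functions are dense in it. We use the following facts from [10, Sections 10, 24 and 25].

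- A pointwise convergent sequence in $\Gamma(\Omega)$ converges locally uniformly, and a pointwise bounded one is relatively compact.
- Each $v\in\Gamma(\Omega)$ is locally Lipschitz and differentiable almost everywhere. If $v$ is differentiable at $z$, then subgradients at points tending to $z$ tend to $\nabla v(z)$. Hence, if $z_j\to z$ and $r_j\downarrow0$,
$$\frac{v(z_j+r_jx)-v(z_j)}{r_j}\longrightarrow\langle\nabla v(z),x\rangle.\tag{2.1}$$

**Definition 2.1.** For $k,p\ge1$, let $\mathcal M^k_p(\Omega)$ be the set of functions
$$G=g\circ h_1\circ\dots\circ h_p:\Omega\to\mathbb R$$
where, with $h_0=g$, $Y_0=\mathbb R$ and $K_0=\mathbb R_+$, the following hold for $i=1,\dots,p$:

- $Y_i=E_{i,1}\times\dots\times E_{i,m_i}$ is a product of *blocks* of dimension at most $k$, ordered by a product cone $K_i=K_{i,1}\times\dots\times K_{i,m_i}$;
- $h_{i-1}(y_1,\dots,y_{m_i})=\sum_j h_{i-1,j}(y_j)$, where $h_{i-1,j}$ maps a convex subset of $E_{i,j}$ into $Y_{i-1}$ and is $K_{i-1}$-convex and $(K_{i,j},K_{i-1})$-nondecreasing;
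- $h_p:\Omega\to Y_p$ is affine, and the composition is defined at every point of $\Omega$.

We call $p$ the *depth*. The numbers $m_i\ge1$, the cones and the mappings may all depend on $G$.

**Remark 2.2.** No semicontinuity or qualification condition is imposed. Blocks ordered by $\{0\}$ can carry the coordinates of $x$ to every layer, so affine terms may be added anywhere. If $k\ge n$, then $\mathcal M^k_1(\Omega)=\Gamma(\Omega)$. Taking maxima $k$ at a time on blocks ordered by $\mathbb R^k_+$ shows that every maximum of at most $k^p$ affine functions belongs to $\mathcal M^k_p(\Omega)$.

The block components of $h_{p-q}\circ\dots\circ h_p$ will be called the *nodes of level $q$*. The nodes of level $0$ are affine, and $G$ is the only node of level $p$. A node $U:\Omega\to(E,K)$ of level $q\ge1$ has the form
$$U=\sum_j\Phi_j\circ U_j,\tag{2.2}$$
where the $U_j$ are nodes of level $q-1$ and the $\Phi_j$ are $K$-convex and nondecreasing. By induction, every node is convex with respect to the cone of its block.

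We need a sequential chain rule without qualification condition, in the spirit of [8]. In our setting it has a short direct proof.

**Lemma 2.3.** *Let $U:\Omega\to E$ be $K$-convex, and let $\varphi$ be a real convex $K$-nondecreasing function on a convex set $D\supseteq U(\Omega)$. For each $x\in\Omega$ there exist $a\in E^*$ and a sequence $(a_\nu)$ in $K^*$ such that*
$$\varphi\circ U\ge\varphi(U(x))+\langle a,U-U(x)\rangle\quad\text{on }\Omega$$
*and $\langle a_\nu,U-U(x)\rangle\to\langle a,U-U(x)\rangle$ in $\Gamma(\Omega)$.*

*Proof.* Assume $U(x)=0$. Let $E_0$ be the span of $U(\Omega)$, $K'=K\cap E_0$ and $D'=D\cap E_0$. Then $U$ is $K'$-convex.

The point $0$ is interior to $D'-K'$ in $E_0$. Otherwise some nonzero $b\in E_0^*$ is nonpositive on $D'-K'$. Then $b\ge0$ on $K'$, so $\langle b,U\rangle$ is convex, nonpositive and zero at $x$. It therefore vanishes on $\Omega$, which contradicts $b\ne0$.

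The function $\tilde\varphi(y)=\inf\{\varphi(d):d\in D',\ y\leqq_{K'}d\}$ is convex and $K'$-nondecreasing on $E_0$. It equals $\varphi$ on $D'$, and its domain is $D'-K'$. Being finite at the interior point $0$, it is proper and has a subgradient $a$ there. By monotonicity, $a\ge0$ on $K'$. Extend $a$ to $E$. Since $K$ is closed, $(K\cap E_0)^*$ is the closure of $K^*+E_0^\perp$. So there are $a_\nu\in K^*$ converging to $a$ on $E_0$. The convex functions $\langle a_\nu,U\rangle$ then converge to $\langle a,U\rangle$ pointwise, hence locally uniformly. □

**Definition 2.4.** A *zoom* of $v\in\Gamma(\Omega)$ at a ball $B(z,r)\subseteq\Omega$ is a function
$$x\mapsto c\,v(z+rx)+A(x)\qquad(x\in\mathbb B)$$
with $c>0$ and $A$ affine. A set $\mathcal S\subseteq\Gamma$ is *stable* if it is closed and contains the affine functions and all zooms of its elements. A function $F\in\Gamma(\Omega)$ is *universal* if, for every ball $B'\subseteq\Omega$, the zooms of $F$ at balls contained in $B'$ are dense in $\Gamma$.

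A stable set containing a universal function equals $\Gamma$. Universal functions are a simple analogue of O'Neil's measure [9], which has every nonzero measure as a tangent.

**Lemma 2.5.** *The universal functions form a dense $G_\delta$ subset of $\Gamma(\Omega)$.*

*Proof.* Fix a ball $B'\subseteq\Omega$ and a nonempty open set $O\subseteq\Gamma$. The functions having a zoom in $O$ at some ball inside $B'$ form an open set. Countably many pairs $(B',O)$ suffice to test universality, so by Baire's theorem it remains to show that this set is dense.

Choose a finite convex function $f$ on $\mathbb R^n$ with $f|_{\mathbb B}\in O$. Given $F\in\Gamma(\Omega)$, let $A$ be an affine function supporting $F$ at some $z\in B'$. For $\eta>0$, the function $\max\{F,A+\eta\}$ is within $\eta$ of $F$ and is affine on some ball $B(z,r)\subseteq B'$. Adding $\theta f((\cdot-z)/r)$ with small $\theta>0$ gives a nearby function having $f|_{\mathbb B}$ as a zoom at this ball. □

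## 3. Approximation by sums of convex functions

In this section $n\ge2$. For a stable set $\mathcal S$, let $\Sigma\mathcal S$ be the closure of the set of finite sums of its elements. It is again stable. We show that this operation cannot produce all of $\Gamma$ from a smaller set. The argument adapts two classical ideas: the density of extremal convex functions (Johansen [6], Bronshtein [4]) and Shephard's theorem on the approximation of indecomposable polytopes by Minkowski sums [12].

Put $\rho=1/(2\sqrt n)$, $Q=[-\rho,\rho]^n\subset\mathbb B$ and $B_0=B(0,\rho/2)$.

**Lemma 3.1.** *Let $P=\max\{\ell_1,\dots,\ell_m\}$, $m\ge4$, where any four of the affine functions $\ell_i$ are affinely independent. Suppose that every cell $C_i=\{x\in\mathbb R^n:P(x)=\ell_i(x)\}$ which meets $B_0$ lies in $\operatorname{int}Q$. Then there exist $c>0$ and a continuous, additive, positively homogeneous functional $\Delta:\Gamma\to\mathbb R_+$ with $\Delta(P)=0$ such that every $v\in\Gamma$ satisfies*
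$$|v-\lambda P-A|\le c\,\Delta(v)\quad\text{on }B_0\tag{3.1}$$
*for some $\lambda\in\mathbb R$ and some affine function $A$.*

*Proof.* Let $I$ be the set of indices for which $C_i\cap Q$ has dimension $n$. These polytopes cover $Q$. We first claim that a continuous function $w$ on $Q$, equal to an affine function $w_i$ on $C_i\cap Q$ for each $i\in I$, has the form $\lambda P+A$ on $B_0$.

Let $i\in I$ with $C_i\cap B_0\neq\emptyset$. By affine independence, each facet of the polytope $C_i$ lies in $\{\ell_j=\ell_i\}$ for exactly one $j\ne i$. Take two facets, with indices $j$ and $l$, which meet in a face of dimension $n-2$. The affine functions vanishing on this face form a plane, so no fourth function among $\ell_1,\dots,\ell_m$ agrees with $\ell_i$ on it. Near a relative interior point of the face we thus have $P=\max\{\ell_i,\ell_j,\ell_l\}$. There the three cells are $n$-dimensional wedges, any two of which share a piece of dimension $n-1$. Hence
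$$w_j-w_i=\alpha(\ell_j-\ell_i),\qquad w_l-w_i=\alpha'(\ell_l-\ell_i),\qquad w_l-w_j=\alpha''(\ell_l-\ell_j).$$
Affine independence gives $\alpha=\alpha'=\alpha''$. Since $n\ge2$, any two facets of $C_i$ are joined by a chain of facets meeting in this way. So one number $\lambda_i$ satisfies $w_j-w_i=\lambda_i(\ell_j-\ell_i)$ for all facets of $C_i$. Any two $n$-dimensional cells meeting $B_0$ are joined by a chain of such cells sharing facets. Consequently $\lambda_i$ and $w_i-\lambda_i\ell_i$ are the same for all these cells, which proves the claim.

For $i\in I$, let $V_i$ be the vertex set of $C_i\cap Q$ and $z_i$ its barycentre. Put
$$\Delta(v)=\sum_{i\in I}\sum_{y\in V_i}\big(v(y)-v(z_i)\big).$$
If $A_i$ supports $v$ at $z_i$, the inner sum equals $\sum_{y\in V_i}(v-A_i)(y)\ge0$. Therefore $0\le v-A_i\le\Delta(v)$ on $C_i\cap Q$, and $|A_i-A_j|\le\Delta(v)$ on $C_i\cap C_j\cap Q$.

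The largest such discrepancy is a seminorm on the finite-dimensional space of families $(A_i)_{i\in I}$ of affine functions. Its kernel consists of the families defining continuous functions $w$, and the distance to the kernel is at most a constant times the seminorm. So $v$ is within $c\,\Delta(v)$ of some such $w$ on $Q$, and the claim gives (3.1). □

**Theorem 3.2.** *Let $n\ge2$ and let $\mathcal S\ne\Gamma$ be stable. Then $\Sigma\mathcal S\neq\Gamma$.*

*Proof.* Suppose that $\Sigma\mathcal S=\Gamma$. Fix $y\in B_0\setminus\{0\}$ and put $J(v)=v(y)+v(-y)-2v(0)$.

Let $f\in\Gamma$ be strictly convex. Approximate it uniformly on $Q$ by a maximum $P$ of at least four affine functions, perturbed so that any four are affinely independent. If the approximation is close enough, then $J(P)>0$ and $P$ is affine on no segment of length $\rho/2$ in $Q$. Thus Lemma 3.1 applies to $P$.

Let $\theta>0$. A finite sum $G$ of elements of $\mathcal S$ which is close enough to $P$ satisfies $\Delta(G)<\theta J(G)$. By additivity, one of its summands $v$ satisfies $\Delta(v)<\theta J(v)$. After multiplying $v$ by a positive number we have $J(v)=J(P)$. Applying $J$ in (3.1) gives $|\lambda-1|\le4c\theta$. Letting $\theta\to0$, we see that $P$ is a uniform limit on $B_0$ of functions $v-A\in\mathcal S$. The same is then true of $f$.

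By stability, $x\mapsto f(\rho x/2)$ belongs to $\mathcal S$. These functions are dense in $\Gamma$, so $\mathcal S=\Gamma$, a contradiction. □

## 4. Approximation by multi-composed convex functions of bounded depth

By Lemma 2.3, a composition $\varphi\circ U$ is touched from below at every point by a convex function taken from a space of dimension at most $k$ modulo constants. This property survives passage to the limit, however the cones and the mappings degenerate. We shall lower the dimension one unit at a time by zooming, and each step will cost one direction of $\mathbb R^n$.

For a linear subspace $L\subseteq\mathbb R^n$, let $\mathcal I_L$ be the space of real functions on $\mathbb B$ which are constant on each set $\mathbb B\cap(x+L)$. For a stable set $\mathcal S$ and an integer $i\ge0$, let $\mathcal E_i(\mathcal S,L)$ be the set of all $F\in\Gamma$ for which there exist a family $(v_x)_{x\in\mathbb B}$ in $\mathcal S$ and a linear space $W\supseteq\mathcal I_L$ of real functions on $\mathbb B$ such that
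$$v_x\le F,\qquad v_x(x)=F(x),\qquad v_x-v_y\in W\quad(x,y\in\mathbb B),\qquad\dim W/\mathcal I_L\le i.\tag{4.1}$$
We then say that $W$ is *admissible* for $F$.

**Lemma 4.1.** *Let $F_j\in\mathcal E_i(\mathcal S,L)$ have admissible spaces $W_j$, and let $w_j\in W_j$. Suppose that $F_j\to F$ in $\Gamma$ and that $w_j$ converges pointwise to a real function $w$. Then $F\in\mathcal E_i(\mathcal S,L)$, with an admissible space containing $w$. Moreover, $\mathcal E_i(\mathcal S,L)$ is stable.*

*Proof.* Let $(v_{j,x})$ be the families in (4.1), and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For fixed $x$, the sequence $(v_{j,x})_j$ is bounded above at every point and bounded at $x$. Every segment ending at $x$ can be prolonged beyond $x$ inside $\mathbb B$, so by convexity the sequence is also bounded below at every point. Hence $v_x=\lim_{\mathcal U}v_{j,x}$ exists in $\Gamma$. It belongs to $\mathcal S$ and satisfies $v_x\le F$ and $v_x(x)=F(x)$.

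Let $W$ be the space of all real functions which are pointwise $\mathcal U$-limits of sequences $u_j\in W_j$. It contains $\mathcal I_L$, $w$ and all differences $v_x-v_y$. Take $i+1$ elements $u^l=\lim_{\mathcal U}u^l_j$ of $W$. For each $j$ there is a unit vector $(c_j^l)_l\in\mathbb R^{i+1}$ with $\sum_lc_j^lu_j^l\in\mathcal I_L$. The limit $(c^l)_l$ of these vectors along $\mathcal U$ is a unit vector with $\sum_lc^lu^l\in\mathcal I_L$. Thus $\dim W/\mathcal I_L\le i$.

In particular, $\mathcal E_i(\mathcal S,L)$ is closed. It contains $\mathcal S$, as we may take $v_x=F$. Finally, if (4.1) holds for $F$, then it holds for the zoom $cF(z+r\,\cdot)+A$, with the family $cv_{z+rx}(z+r\,\cdot)+A$ and the space
$$\{u(z+r\,\cdot):u\in W\}+\mathcal I_L.\tag{4.2}$$
□

**Lemma 4.2.** *Let $i\ge1$ and $L\ne\{0\}$. If $\mathcal E_i(\mathcal S,L)=\Gamma$, then $\mathcal E_{i-1}(\mathcal S,L')=\Gamma$ for some subspace $L'$ of codimension one in $L$.*

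*Proof.* Let $F\in\Gamma$ be universal, and let $(v_x)$ and $W$ be as in (4.1). Suppose first that all differences $v_x-v_y$ lie in $\mathcal I_L$. Then $F\in\mathcal E_{i-1}(\mathcal S,L')$ for every $L'\subseteq L$, because $\mathcal I_L\subseteq\mathcal I_{L'}$. This stable set contains a universal function, so it equals $\Gamma$.

Otherwise some $u=v_x-v_y$ is not in $\mathcal I_L$. A locally Lipschitz function on $\mathbb B$ whose gradient is almost everywhere orthogonal to $L$ belongs to $\mathcal I_L$, as one sees by mollification. So there is a point $z$ at which $v_x$ and $v_y$ are both differentiable and $\xi=\nabla u(z)$ is not orthogonal to $L$. Put $L'=L\cap\xi^\perp$.

Let $f\in\Gamma$ be arbitrary. By universality there are zooms $F_j\to f$ of $F$ at balls $B(z_j,r_j)$ with $z_j\to z$ and $r_j\to0$. The corresponding admissible spaces (4.2) contain the functions
$$w_j=\frac{u(z_j+r_j\,\cdot)-u(z_j)}{r_j},$$
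and these converge pointwise to $w=\langle\xi,\cdot\rangle$ by (2.1). By Lemma 4.1, $f$ has an admissible space $W'$ containing $w$. Now $w\in\mathcal I_{L'}\setminus\mathcal I_L$. Hence the natural surjection
$$W'/\mathcal I_L\longrightarrow(W'+\mathcal I_{L'})/\mathcal I_{L'}$$
has a nonzero kernel, and its range has dimension at most $i-1$. Thus $f\in\mathcal E_{i-1}(\mathcal S,L')$. The subspace $L'$ does not depend on $f$, so the proof is complete. □

**Lemma 4.3.** *If $L\ne\{0\}$ and $\mathcal E_0(\mathcal S,L)=\Gamma$, then $\mathcal S=\Gamma$.*

*Proof.* Choose a unit vector $e\in L$, and let $f$ be a finite convex function on $\mathbb R^n$. Put $B_\pm=B(\pm e/2,1/4)$ and
$$F(x)=\max\{0,\ f(4x-2e)+b\langle e,x\rangle\}.$$
For large $b$, the function $F$ vanishes on $B_-$ and equals the second expression on $B_+$.

Take $(v_x)$ as in (4.1) with $i=0$, and put $v=v_{e/2}$. The function $u=F-v=\sup_x(v_x-v)$ belongs to $\mathcal I_L$. For $x\in B_+$ we therefore have
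$$u(x)=u(x-e)=-v(x-e).$$
So $u$ is concave on $B_+$. It is nonnegative and vanishes at the centre of $B_+$, hence it vanishes on $B_+$. It follows that $f|_{\mathbb B}$ is a zoom of $v$ at $B_+$ and belongs to $\mathcal S$. Such functions are dense in $\Gamma$. □

**Proposition 4.4.** *Let $1\le k<n$ and let $\mathcal S\ne\Gamma$ be stable. Then $\Sigma\mathcal E_k(\mathcal S,\mathbb R^n)$ is stable and different from $\Gamma$.*

*Proof.* If $\mathcal E_k(\mathcal S,\mathbb R^n)=\Gamma$, then $k$ applications of Lemma 4.2 give $\mathcal E_0(\mathcal S,L)=\Gamma$ with $\dim L=n-k\ge1$. This contradicts Lemma 4.3. The conclusion now follows from Lemma 4.1 and Theorem 3.2. □

We can now prove the main theorem.

**Theorem 4.5.** *Let $n,k\ge1$. The following statements are equivalent:*

(a) *$\mathcal M^k_p(\Omega)$ is dense in $\Gamma(\Omega)$ for some $p$;*

(b) *$k\ge n$.*

*If $k<n$, then $\mathcal M_p^k(\Omega)$ is nowhere dense for every $p$. More precisely, if $F$ belongs to the dense $G_\delta$ set of universal functions, then there are no depth $p$ and no ball $B'\subseteq\Omega$ for which $F|_{B'}$ is a pointwise limit of a sequence in $\mathcal M^k_p(B')$.*

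*Proof.* Remark 2.2 gives (b)⇒(a). Let $k<n$. Let $\mathcal S_0$ be the set of affine functions on $\mathbb B$, and put
$$\mathcal S_q=\Sigma\mathcal E_k(\mathcal S_{q-1},\mathbb R^n)\qquad(q\ge1).$$
By Proposition 4.4, every $\mathcal S_q$ is stable and different from $\Gamma$.

Let $G\in\mathcal M^k_p(\mathbb B)$. We show by induction that $\langle a,U\rangle\in\mathcal S_q$ for each node $U:\mathbb B\to(E,K)$ of level $q$ and each $a\in K^*$. This is clear for $q=0$. For $q\ge1$, formula (2.2) gives
$$\langle a,U\rangle=\sum_j\varphi_j\circ U_j,$$
where $\varphi_j=\langle a,\Phi_j\rangle$ is convex and nondecreasing. Fix $j$. For every $x$, Lemma 2.3 provides a minorant
$$v_x=\varphi_j(U_j(x))+\langle a_x,U_j-U_j(x)\rangle$$
of $\varphi_j\circ U_j$ which is exact at $x$. By the induction hypothesis and the last assertion of that lemma, $v_x$ lies in the closed set $\mathcal S_{q-1}$. All the $v_x$ belong to the span of the constants and of the at most $k$ coordinates of $U_j$. Hence $\varphi_j\circ U_j\in\mathcal E_k(\mathcal S_{q-1},\mathbb R^n)$, and $\langle a,U\rangle\in\mathcal S_q$. In particular,
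$$\mathcal M^k_p(\mathbb B)\subseteq\mathcal S_p\ne\Gamma.\tag{4.3}$$

Now let $F|_{B'}$ be a pointwise limit of functions $G_j\in\mathcal M^k_p(B')$. For $B(z,r)\subseteq B'$ we have $G_j(z+r\,\cdot)\in\mathcal M^k_p(\mathbb B)$. Thus all zooms of $F$ inside $B'$ lie in $\mathcal S_p$, and $F$ is not universal. The remaining assertions follow from Lemma 2.5. □

**Remark 4.6.** The induction may start from any stable set $\mathcal S_0\ne\Gamma$. For $k<n$ and $\Omega=\mathbb B$, non-density at each depth therefore persists if $h_p$ is no longer affine, provided that all functions $\langle a,h_p\rangle$, $a\in K_p^*$, belong to one such fixed set.

## 5. The depth needed for a maximum of affine functions

In this section $2\le k<n$, and we assume one of the following:

- **(A)** $n\ge2k+1$, the cones being arbitrary;
- **(B)** the orders are coordinatewise, that is, each $K_{i,j}$ is a product of copies of $\mathbb R_+$ and $\{0\}$.

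Up to changes of sign, (B) is the scalar composition rule of disciplined convex programming.

For $N\ge2$ put $\mathbb T=\{1/N,2/N,\dots,1\}$ and
$$\gamma_t=(t,t^2,\dots,t^n),\qquad\ell_t(x)=\langle\gamma_t,x\rangle-t^{n+1},\qquad F_N=\max_{t\in\mathbb T}\ell_t.$$
This function comes from a cyclic polytope. Neighborliness was used as an obstruction to exact representations by Valerdi [13] and, for lifts over products of small cones, by Saunderson [11].

Let $s=\lfloor(n-1)/2\rfloor\ge1$ and $R=2^{n+2}$, and let $\mathbb D$ be the closed ball of radius $R$ about $0$. The letter $H$ denotes a power of $N$ whose exponent depends only on $n$ and may increase from line to line. We write $O(H)$ for a vector of norm at most $H$. For $T\subseteq\mathbb T$ let $L_T=\operatorname{span}\{\gamma_t-\gamma_{t'}:t,t'\in T\}$.

**Lemma 5.1.** (1) *If $1\le|T|\le s+1$, there is a set $Z_T\subseteq\mathbb D$ of at most $n+1$ points on which $F_N=\ell_t$ for all $t\in T$, and such that every affine function $\sigma$ satisfies*
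$$\operatorname{dist}(\nabla\sigma,L_T)\le H\max_{Z_T}|\sigma|.$$
*Moreover, for each $t$ we have $F_N=\ell_t$ on a ball $B(y_t,1/H)\subseteq\mathbb D$.*

(2) *If $|T|\le n+1$ and $\sum_{t\in T}\beta_t=0$, then $\max_{t\in T}|\beta_t|\le H\,|\sum_{t\in T}\beta_t\gamma_t|$.*

(3) *At most $n$ of the points $\gamma_t$ lie at distance less than $1/H$ from any given proper affine subspace of $\mathbb R^n$.*

*Proof.* (1) Define $y_T\in\mathbb R^n$ by the polynomial identity
$$P_T(t):=(1+t)^{n+1-2|T|}\prod_{t'\in T}(t-t')^2=t^{n+1}-\langle\gamma_t,y_T\rangle+P_T(0).$$
Then $|y_T|\le2^{n+1}$ and $\ell_t(y_T)=P_T(0)-P_T(t)$. We have $P_T=0$ on $T$ and $P_T\ge N^{-n-1}$ on $\mathbb T\setminus T$. Put $r=N^{-n-1}/\sqrt n$. Since $|\gamma_t-\gamma_{t'}|\le\sqrt n$, all the $\ell_t$ with $t\in T$ remain maximal at $y_T+\xi$ whenever $\xi\perp L_T$ and $|\xi|\le r$. Let $Z_T$ consist of $y_T$ and the points $y_T+r\xi_l$, where $(\xi_l)$ is an orthonormal basis of $L_T^\perp$. Then $|\langle\nabla\sigma,\xi_l\rangle|\le2r^{-1}\max_{Z_T}|\sigma|$, as required. The last assertion is the case $T=\{t\}$.

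(2) and (3) hold because a Vandermonde matrix with $n+1$ distinct rows $(1,\gamma_t)$, $t\in\mathbb T$, has an inverse of norm at most $H$. For $|T|<n+1$ in (2), use the square Vandermonde matrix of size $|T|$. For (3), apply the inverse to the values of a function $\langle\xi,\cdot\rangle+b$, $|\xi|=1$, which vanishes on the subspace. □

Let $Z^t$ be the union of the sets $Z_T$ with $t\in T$, so that $|Z^t|\le H$. A *system of minorants* for a mapping $U:\mathbb D\to E$ is a family $(a_t,\tau_t)_{t\in\mathbb T}$, where $a_t\in E^*$ and $\tau_t$ is an affine function with $\tau_t<\langle a_t,U\rangle$ on $\mathbb D$. Its *gaps* are
$$e_t=\sum_{y\in Z^t}\big(\langle a_t,U(y)\rangle-\tau_t(y)\big)>0.$$
The next lemma is a rigidity statement which allows a different multiplier $a_t$ for each $t$.

**Lemma 5.2.** *Let $\dim E\le s$. For every system of minorants there exist $\Lambda\in E$ and a linear mapping $M:E^*\to\mathbb R^n$ such that*
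$$|\nabla\tau_t-\langle a_t,\Lambda\rangle\gamma_t-Ma_t|\le He_t\qquad(t\in\mathbb T).\tag{5.1}$$

*Proof.* Dividing $(a_t,\tau_t)$ by $e_t$, we may assume that all gaps equal $1$. Suppose that $\sum_{t\in T}c_ta_t=0$ with $1\le|T|\le s+1$. Then $\sum c_t\tau_t=\sum c_t(\tau_t-\langle a_t,U\rangle)$ is bounded by $\sum|c_t|$ on $Z_T$. By Lemma 5.1(1),
$$\operatorname{dist}\Big(\sum_{t\in T}c_t\nabla\tau_t,\ L_T\Big)\le H\sum_{t\in T}|c_t|.\tag{5.2}$$

Among the bases of $\operatorname{span}\{a_t\}$ formed from the $a_t$, choose one, $(a_j)_{j\in J}$, of maximal volume. Then $|J|\le s$, and by Cramer's rule $a_t=\sum_{j\in J}\alpha_{tj}a_j$ with $|\alpha_{tj}|\le1$. For $t\notin J$ put $\sigma_t=\tau_t-\sum_j\alpha_{tj}\tau_j$. By (5.2) with $T=J\cup\{t\}$, there are numbers $\beta_{tj}$ with
$$\nabla\sigma_t=\sum_{j\in J}\beta_{tj}(\gamma_t-\gamma_j)+O(H).\tag{5.3}$$

Fix $j\in J$. We claim that some $\lambda_j$ satisfies $|\beta_{tj}-\alpha_{tj}\lambda_j|\le H$ for all $t\notin J$.

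If $\alpha_{tj}=0$ for all $t\notin J$, take $\lambda_j=0$. Apply (5.2) to $\sigma_t$ with $T=(J\setminus\{j\})\cup\{t\}$. Comparing the coefficient of $\gamma_j$ with that in (5.3), by Lemma 5.1(2), gives $|\beta_{tj}|\le H$.

Otherwise choose $t'\notin J$ maximizing $|\alpha_{t'j}|$, and put $\lambda_j=\beta_{t'j}/\alpha_{t'j}$. For $t\notin J\cup\{t'\}$ let $\theta=\alpha_{tj}/\alpha_{t'j}\in[-1,1]$. The combination $\sigma_t-\theta\sigma_{t'}$ does not involve $\tau_j$, so (5.2) applies to it with $T=(J\setminus\{j\})\cup\{t,t'\}$. The same comparison, now among at most $s+2\le n+1$ points, gives $|\beta_{tj}-\theta\beta_{t'j}|\le H$. This proves the claim.

Choose $\Lambda$ and $M$ such that $\langle a_j,\Lambda\rangle=\lambda_j$ and $Ma_j=\nabla\tau_j-\lambda_j\gamma_j$ for $j\in J$. Then (5.1) is trivial on $J$. For $t\notin J$ we obtain
$$\nabla\tau_t=\sum_j\alpha_{tj}\big(\nabla\tau_j+\lambda_j(\gamma_t-\gamma_j)\big)+O(H)=\langle a_t,\Lambda\rangle\gamma_t+Ma_t+O(H).$$
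□

Fix a value $H_0$ of $H$ for which Lemma 5.1(3) and Lemma 5.2 hold, and put $H_1=2H_0^2$. Given a system of minorants and a pair $(\Lambda,M)$ satisfying (5.1) with $H_0$, put $\lambda_t=\langle a_t,\Lambda\rangle$ and define the *score*
$$S(\mu)=\sum_{t\in\mathbb T}\Big(1-\frac{\mu e_t}{|\lambda_t|}\Big)_+\qquad(\mu>0).$$
Here and below, a term with a vanishing denominator is taken to be zero.

**Lemma 5.3.** *Let $\mu>H_1$, $e_j\ge0$, $e\ge\sum_je_j$ and $|\lambda|\le b+H_1e$, where $b=\sum_j|\lambda_j|$. Then*
$$\Big(1-\frac{\mu e}{|\lambda|}\Big)_+\le\sum_j\frac{|\lambda_j|}{b}\Big(1-\frac{(\mu-H_1)e_j}{|\lambda_j|}\Big)_+.$$

*Proof.* We may assume $|\lambda|>\mu e$. Then $b\ge|\lambda|(\mu-H_1)/\mu>0$. The right-hand side is at least $1-(\mu-H_1)e/b\ge1-\mu e/|\lambda|$. □

**Theorem 5.4.** *There is $c_0>0$, depending only on $n$, with the following property. Let $2\le k<n$, $N\ge2$ and $\Omega\supseteq\mathbb D$, and let $G\in\mathcal M^k_p(\Omega)$ have a representation satisfying* (A) *or* (B). *If $|G-F_N|\le N^{-c_0}$ on $\mathbb D$, then*
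$$N\le8n\,k^p.$$
*Conversely, if $N\le k^p$, then $F_N\in\mathcal M^k_p(\Omega)$, with coordinatewise orders.*

*Proof.* The converse is in Remark 2.2. For the lower bound we may assume $p\le N$. Steps 1 and 2 treat case (A), in which $k\le s$.

*Step 1: minorants given by the chain rule.* We define *chain pairs* $(a,\tau)$, with $a\in K^*$, for a node $U:\Omega\to(E,K)$. At level $0$ we require $\tau=\langle a,U\rangle-b$ with a constant $b>0$. For a node (2.2) we require $\tau=\sum_j(\tau_j+b_j)$, where $(a_j,\tau_j)$ is a chain pair for $U_j$ and the constants $b_j$ satisfy
$$\langle a_j,U_j\rangle+b_j\le\langle a,\Phi_j\circ U_j\rangle\quad\text{on }\mathbb D.\tag{5.4}$$
Then $\tau$ is affine and $\tau<\langle a,U\rangle$ on $\mathbb D$.

Given $a\in K^*$ and $x\in\mathbb D$, Lemma 2.3 provides $a_j$ in the dual cone of the $j$th block, and $b_j$, such that (5.4) holds with an arbitrarily small defect at $x$. By induction, there are chain pairs $(a,\tau)$ with $\tau(x)$ arbitrarily close to $\langle a,U(x)\rangle$.

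*Step 2: an upper bound for the score.* Put $s_0=n$ and $s_q=n+k(n+s_{q-1})$. We claim that every system of chain pairs for a node of level $q$, with any choice of $(\Lambda,M)$, satisfies
$$S(\mu)\le s_q\qquad\text{for }\mu\ge(2q+1)H_1.\tag{5.5}$$

For $q=0$ we have $\nabla\tau_t=M_0a_t$ with $M_0$ linear. So $\lambda_t\gamma_t$ is within $H_0e_t$ of the range of $M_0-M$, a proper subspace. By Lemma 5.1(3), $|\lambda_t|\le H_0^2e_t$ for all but $n$ indices $t$. This gives (5.5).

Let $q\ge1$ and write $\tau_t=\sum_j(\tau_{tj}+b_{tj})$. The pairs $(a_t,\tau_{tj}+b_{tj})_t$ form a system for $\Phi_j\circ U_j$, whose gaps $e_{tj}$ satisfy $\sum_je_{tj}=e_t$. The chain pairs $(a_{tj},\tau_{tj})_t$ form a system for $U_j$, with gaps $e'_{tj}\le e_{tj}$. Apply Lemma 5.2 to both systems, and denote the resulting data by $\Lambda_j,M_j,\lambda_{tj},S_j$ and $\Lambda'_j,M'_j,\lambda'_{tj},S'_j$.

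These two systems have the same gradients. Hence $(\lambda_{tj}-\lambda'_{tj})\gamma_t$ is within $2H_0e_{tj}$ of the sum of the ranges of $M_j$ and $M'_j$. This sum has dimension at most $2k<n$. For all but $n$ indices $t$ we therefore have $|\lambda_{tj}|\le|\lambda'_{tj}|+H_1e_{tj}$. Lemma 5.3, with a single term, gives
$$S_j(\mu-H_1)\le n+S'_j(\mu-2H_1)\le n+s_{q-1}.\tag{5.6}$$

Likewise, $(\lambda_t-\sum_j\lambda_{tj})\gamma_t$ is within $2H_0e_t$ of the range of $M-\sum_jM_j$. So $|\lambda_t|\le\sum_j|\lambda_{tj}|+H_1e_t$ for all but $n$ indices $t$.

The vectors $(\lambda_{tj})_j=(\langle a_t,\Lambda_j\rangle)_j$ lie in a space of dimension at most $\dim E$. Give it the $\ell^1$ norm and choose an Auerbach basis $(f^l)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Put $\omega_j=\sum_l|f^l_j|$. Then
$$\sum_j\omega_j\le\dim E,\qquad|\lambda_{tj}|\le\omega_j\sum_{j'}|\lambda_{tj'}|.$$
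Lemma 5.3 now yields
$$S(\mu)\le n+\sum_j\omega_jS_j(\mu-H_1)\le n+\dim E\cdot\max_jS_j(\mu-H_1).\tag{5.7}$$
Together with (5.6), this proves (5.5).

*Step 3: case* (B). Here we take the scalar coordinates of the blocks as nodes, so that Lemma 5.2 is used with $\dim E=1$. A node of positive level is a sum of terms $\varphi_j(u_{j1},\dots,u_{jd})$, where $d\le k$ and the $u_{jl}$ are nodes of the preceding level. In the definition of chain pairs we now require $a_j=(a_{jl})_l$ and $\tau_j=\sum_l\tau_{jl}$, where $(a_{jl},\tau_{jl})$ is a chain pair for $u_{jl}$. The dual cones are products, so Step 1 is unchanged. So are the case $q=0$ and inequality (5.7). Only (5.6) must be replaced.

Fix $j$. Then $\Lambda_j$ is a number and $M_j$ is a vector. If $\Lambda_j=0$, then $S_j=0$. Otherwise put $o=-M_j/\Lambda_j$, so that $\nabla\tau_{tj}$ is within $H_0e_{tj}$ of $\lambda_{tj}(\gamma_t-o)$. Index the data for $u_{jl}$ by $jl$. Then $\nabla\tau_{tjl}$ is within $H_0e_{tjl}$ of
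$$\lambda_{tjl}(\gamma_t-o)+a_{tjl}(\Lambda_{jl}o+M_{jl}),$$
and $\sum_le_{tjl}\le e_{tj}$. Thus $(\lambda_{tj}-\sum_l\lambda_{tjl})(\gamma_t-o)$ is within $2H_0e_{tj}$ of the span $V$ of the vectors $\Lambda_{jl}o+M_{jl}$. Since $\dim V\le k<n$, Lemma 5.1(3) applies to $o+V$. With Lemma 5.3 we get
$$S_j(\mu-H_1)\le n+\sum_lS_{jl}(\mu-2H_1)\le n+ks_{q-1}.$$
By (5.7), $S(\mu)\le2n+ks_{q-1}\le s_q$. So (5.5) holds in this case too.

*Step 4: the score of $G$.* Let $\varepsilon=N^{-c_0}$. Choose chain pairs $(1,\tau_t)$ for $G$ with $\tau_t(y_t)\ge G(y_t)-\varepsilon$. The affine function $\tau_t-\ell_t$ is at most $\varepsilon$ on $B(y_t,1/H)$ and at least $-2\varepsilon$ at $y_t$. Hence $|\nabla\tau_t-\gamma_t|\le H\varepsilon$. Since $F_N=\ell_t$ on $Z^t$, we also have $e_t\le H\varepsilon$.

Here $\lambda_t=\Lambda$ for all $t$, and (5.1) at two distinct indices gives $|\Lambda-1|\le H\varepsilon$. Take $\mu=(2N+1)H_1$. If $c_0$ is large enough in terms of $n$, each term of $S(\mu)$ is at least $1/2$. By (5.5),
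$$N/2\le s_p\le2n(1+k+\dots+k^p)\le4nk^p.$$
□

## 6. Applications

We apply the preceding results to approximation with a prescribed accuracy and to the location problems considered in [8].

### 6.1. The depth needed for a given accuracy

Let $p(\varepsilon)$ be the least $p$ such that every $1$-Lipschitz convex function on $\mathbb B$ is uniformly within $\varepsilon$ of an element of $\mathcal M^k_p(\mathbb B)$. In case (B), only coordinatewise orders are allowed.

**Corollary 6.1.** *Let $2\le k<n$ and assume* (A) *or* (B). *There are $c,C>0$, depending only on $n$, such that*
$$c\log_k(1/\varepsilon)-C\le p(\varepsilon)\le n\log_k(1/\varepsilon)+C\qquad(0<\varepsilon<1).$$

*Proof.* The ball $\mathbb B$ has an $\varepsilon/2$-net of at most $(5/\varepsilon)^n$ points. The maximum of supporting affine functions at these points approximates a given $1$-Lipschitz convex function within $\varepsilon$. Remark 2.2 gives the upper bound.

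For small $\varepsilon$, let $N\ge2$ be the largest integer with $2R\sqrt n\,\varepsilon\le N^{-c_0}$. The function $x\mapsto F_N(2Rx)/(2R\sqrt n)$ is convex and $1$-Lipschitz. After rescaling, Theorem 5.4 gives $N\le8nk^{p(\varepsilon)}$, which is the lower bound. □

For arbitrary cones with $k<n\le2k$, Theorem 4.5 shows that $p(\varepsilon)\to\infty$ as $\varepsilon\to0$. We do not know its order of growth in that range.

### 6.2. Minimax location problems without set-up costs

When the gauges are those of Euclidean balls, the single minimax location problem has the objective function
$$f(x)=\max_{1\le i\le N}w_i|x-z_i|,\qquad w_i>0,\quad z_i\in\mathbb R^n.\tag{6.1}$$
This class already rules out a bounded depth.

**Corollary 6.2.** (1) *Let $1\le k<n$. For every $p$, some function* (6.1) *lies outside the closure of $\mathcal M^k_p(\mathbb B)$.*

(2) *Let $2\le k<n$. For every $N\ge2$ there is a function* (6.1) *with $N$ sites which can be a limit of elements of $\mathcal M^k_p(\mathbb B)$ satisfying* (A) *or* (B) *only if $p\ge\log_k(N/8n)$.*

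*Proof.* Let $P(x)=\max_i(\langle\xi_i,x\rangle+b_i)$ with distinct nonzero $\xi_i$. For small $r>0$, define $f_r$ by (6.1) with $w_i=|\xi_i|$ and $z_i=-(1+rb_i)\xi_i/|\xi_i|^2$. Uniformly for $x$ in a bounded set,
$$w_i|rx-z_i|=1+r(\langle\xi_i,x\rangle+b_i)+O(r^2).$$
Thus $(f_r(r\,\cdot)-1)/r\to P$ uniformly on bounded sets.

For (1), choose $P$ with $P|_{\mathbb B}$ outside the closed set $\mathcal S_p$ in (4.3). Since $\mathcal S_p$ is stable, $f_r|_{\mathbb B}\notin\mathcal S_p$ for small $r$.

For (2), take $P=F_N$. Choose $r$ so small that $r\mathbb D\subset\mathbb B$ and that $(f_r(r\,\cdot)-1)/r$ is within $N^{-c_0}/2$ of $F_N$ on $\mathbb D$. If $G\in\mathcal M^k_p(\mathbb B)$ satisfies (A) or (B) and is close enough to $f_r$ on $r\mathbb D$, then Theorem 5.4 applies to $(G(r\,\cdot)-1)/r$ and gives $N\le8nk^p$. □
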